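\documentclass{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\half}{\tfrac12}

\title{Margins, Copositivity and Perceptrons without Mercer's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel Perceptron can be run with any bounded symmetric similarity function, but the guarantees for its accelerated variants assume positive semi-definiteness. We ask whether acceleration needs this assumption, and show that it does not.

For a signed Gram matrix $G$ on $n$ points, we define the margin by $\rho^2=\min_{p\in\Delta_n}p^\top Gp$. This is the usual margin for a Mercer kernel, and a non-convex, NP-hard quantity in general. We prove that the Smoothed Normalized Kernel Perceptron of Ramdas and Pe\~na, unmodified, finds a perfect separator in $2\sqrt{\log n}/\rho$ iterations for every symmetric $G$ with positive margin. We then prove a Bessel inequality for copositive matrices, and use it to find a separator with $O((\log n/\rho)^{2/3})$ matrix-vector products. The best bound previously available in this generality was $\tilde O(\rho^{-4/3})$. Up to logarithms, the new rate is optimal for deterministic algorithms even on Mercer kernels, whereas $\rho^{-4/3}$ is unavoidable without symmetry. Finally, a randomized primal-dual algorithm returns a separator or a certificate that the margin is at most $\epsilon$, using $O((\log n/\epsilon)^{2/3})$ products in expectation.
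\end{abstract}

\section{Introduction}

We are given $n\ge2$ points $x_1,\dots,x_n$, labels $y_i\in\{\pm1\}$, and a symmetric similarity function $K$ with values in $[-1,1]$. We look for a classifier $f_\alpha=\sum_j\alpha_jy_jK(x_j,\cdot)$ with $\alpha$ in the probability simplex $\Delta_n$. If $G_{ij}:=y_iy_jK(x_i,x_j)$ is the signed Gram matrix, then $y_if_\alpha(x_i)=(G\alpha)_i$, so the primal problem is to find
\begin{equation}\label{primal}
\alpha\in\Delta_n\quad\mbox{with}\quad m(\alpha):=\min_i\,(G\alpha)_i>0 .
\end{equation}
We measure cost by the number of \emph{products} $u\mapsto Gu$. Define
\begin{equation}\label{margin}
Q(p):=p^\top Gp,\qquad v:=\min_{p\in\Delta_n}Q(p),\qquad \rho:=\sqrt v\ \ \mbox{ when } v>0 .
\end{equation}
When $K$ is a normalized Mercer kernel, $G$ is positive semi-definite (PSD) and $\rho$ is the normalized margin in the Reproducing Kernel Hilbert Space (RKHS). In that setting, \citet{RP14} solve (\ref{primal}) in $O(\sqrt{\log n}/\rho)$ iterations, compared to $1/\rho^2$ for the Perceptron. Their proof depends on $\sqrt Q$ being a semi-norm.

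However, their algorithm and their margin can both be written down from the entries of $G$ alone, and their iterates never leave the simplex. This suggests a question: \emph{does acceleration need $Q$ to be non-negative on all of $\R^n$, or is positivity on the simplex enough?} The latter condition, $v>0$, is called strict copositivity. It provides no feature space and no convexity, and computing $v$ includes the maximum clique problem \citep{MS65}.

We show that positivity on the simplex is enough, both for their algorithm (Theorem \ref{snkp}) and for the optimal rate (Theorem \ref{tckp}). Except in Sec.\,\ref{sec:lower}, $G$ is an arbitrary symmetric matrix with entries in $[-1,1]$. We write $J$ for an all-ones matrix, read vector inequalities entrywise, and use tildes to hide logarithms.

\subsection{Related Work}

Smoothed Perceptrons were introduced by \citet{SP12} and kernelized by \citet{RP14}. Other methods and analyses with the rate $\sqrt{\log n}/\rho$ are due to \citet{YKC14}, \citet{JST21} and \citet{WHGA23}. Recently, \citet{KOS26} obtained $\tilde O(\rho^{-2/3})$ products with the data matrix, matching the deterministic lower bound of \citet{KS26}. \citet{WF26} give randomized lower bounds for the associated saddle point problem. All of these upper bounds rely on a feature space.

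For indefinite $G$, one can treat (\ref{primal}) as a zero-sum game whose value is at least $\rho^2$. The methods of \citet{N04} and \citet{N05} then take $O(\log n/\rho^2)$ products, which is no better than the Perceptron. The game solver of \citet[Theorem 1.1]{KOS26} takes $\tilde O(\rho^{-4/3})$, and this is the best earlier bound that we know of.

The literature on indefinite kernels often replaces $K$ by a PSD proxy \citep{LA09} or works in a Kre\u{\i}n space \citep{OG19}. We keep $K$ as it is, like \citet{BBS08}, whose generalization bounds motivate the $\ell_1$ normalization in (\ref{primal}). Acceleration without convexity has been studied for stationary points \citep{CDHS17} and for star-convex functions \citep{HSS20}, but our $Q$ can have many spurious local minima.

We borrow several tools. Sec.\,\ref{sec:snkp} uses an estimate sequence in the manner of \citet{N05}. The update in Sec.\,\ref{sec:tc} is the totally corrective one of \citet{KW99} and \citet{WLR06}, with a prox-function modelled on pathwise proofs of Doob's maximal inequality \citep{ABPST13}. Measuring the movement of the iterates in a weighted $\ell_2$ norm is also central to \citet{KOS26}. The main new ingredient is Theorem \ref{bessel}, which takes the place of the feature space.

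\subsection{Paper Outline}

Sec.\,\ref{sec:margin} interprets $\rho$ for indefinite kernels, and Sec.\,\ref{sec:snkp} analyzes the smoothed Perceptron without convexity. Sec.\,\ref{sec:bessel} proves the Bessel inequality, which Sec.\,\ref{sec:tc} turns into a faster algorithm. Sec.\,\ref{sec:pd} adds dual certificates, Sec.\,\ref{sec:lower} gives lower bounds, and Sec.\,\ref{sec:disc} lists open problems.

\section{Margins for Indefinite Kernels}\label{sec:margin}

The kernel Perceptron starts from $a=0$ and performs the update $a:=a+e_i$ whenever it is shown a point with $(Ga)_i\le0$. The following lemma says that $v>0$ is exactly the condition under which it always converges. It combines the game-theoretic view of copositivity of \citet{G58} with the argument of \citet{N62}. Let $\Delta_I$ be the set of probability vectors supported on $I$.

\begin{lemma}\label{hered}
With $I$ ranging over non-empty subsets of $\{1,\dots,n\}$,
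$$v=\min_I\ \max_{\alpha\in\Delta_I}\ \min_{i\in I}\,(G\alpha)_i .$$
The Perceptron makes at most $1/\rho^2$ updates if $v>0$, and can be made to update forever if $v\le0$.
\end{lemma}
\begin{proof}
By the minimax theorem, the inner value equals $\min_{p\in\Delta_I}\max_{\alpha\in\Delta_I}p^\top G\alpha$, which is at least $v$ (take $\alpha=p$). Now let $p^*$ minimize $Q$ on $\Delta_n$, and let $I$ be its support. First order optimality gives $(Gp^*)_i=v$ on $I$, so $p^{*\top}Ga=v\|a\|_1$ for every $a\ge0$ supported on $I$. Hence $(Ga)_i\le v\|a\|_1$ for some $i\in I$. This proves the formula and the claim for $v\le0$. Lastly, an update raises $Q(a)$ by at most $1$, so after $k$ updates $vk^2\le Q(a)\le k$.
\end{proof}

Thus $\rho^2$ is the largest $\ell_1$-margin with which \emph{every subsample} can be classified using its own points.

\paragraph{Example.} Start from a Mercer kernel with margin $\rho_0$. Raise within-class similarities, lower between-class similarities, and then perturb each entry by at most $\rho_0^2/2$, keeping the matrix symmetric with entries in $[-1,1]$. The result need not be PSD, but $\rho\ge\rho_0/\sqrt2$.

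\paragraph{Remark.} There need not be any Mercer kernel in the background. The $5\times5$ Horn matrix $G_0$, with $-1$ on the edges of a $5$-cycle and $+1$ elsewhere, has $v=0$. It lies outside the closed cone of sums of a PSD and a non-negative matrix \citep{HN63}. So for small $\lambda>0$, the matrix $(1-\lambda)G_0+\lambda J$ has margin $\sqrt\lambda$ and dominates no PSD matrix entrywise.

\section{Smoothed Kernel Perceptron without Convexity}\label{sec:snkp}

Let $\omega(p):=\sum_ip_i\log p_i+\log n$, which is $1$-strongly convex on $\Delta_n$ for the $\ell_1$ norm, and let
$$p_\mu(\alpha):=\arg\min_{p\in\Delta_n}\big\{p^\top G\alpha+\mu\,\omega(p)\big\}=\frac{e^{-G\alpha/\mu}}{\|e^{-G\alpha/\mu}\|_1}.$$
Algorithm \ref{alg:snkp} is that of \citet{RP14}. Each iteration needs one new product, $Gz_k$.

\begin{algorithm}[ht]
\caption{Smoothed Normalized Kernel Perceptron (SNKP)}\label{alg:snkp}
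\begin{algorithmic}
\STATE Set $\alpha_0:=z_{-1}:=\ones/n$, \ $\mu_0:=2$, \ $p_0:=z_0:=p_{\mu_0}(\alpha_0)$
\FOR{$k=0,1,2,\dots$}
\STATE If $G\alpha_k>0$, halt and return $\alpha_k$
\STATE $\theta_k:=\frac2{k+3}$, \quad $\mu_{k+1}:=(1-\theta_k)\mu_k$
\STATE $\alpha_{k+1}:=(1-\theta_k)(\alpha_k+\theta_kp_k)+\theta_k^2z_k$
\STATE $z_{k+1}:=p_{\mu_{k+1}}(\alpha_{k+1})$, \quad $p_{k+1}:=(1-\theta_k)p_k+\theta_kz_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The original analysis uses convexity to compare $\alpha_k$ with the single dual point $p_k$. We compare it with the whole history instead. Define
$$v_k:=\min_{0\le j\le k}\min\{Q(p_j),Q(z_{j-1})\}\ \ge\ v .$$

\begin{lemma}[Smoothed Margin]\label{est}
At every step, $\displaystyle\min_{p\in\Delta_n}\big\{p^\top G\alpha_k+\mu_k\omega(p)\big\}\ge v_k$.
\end{lemma}
\begin{proof}
See the Appendix, where an exact identity for symmetric forms replaces convexity.
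\end{proof}

\begin{theorem}\label{snkp}
The iterates of SNKP satisfy
$$m(\alpha_k)\ \ge\ v_k-\frac{4\log n}{(k+1)(k+2)} .$$
In particular, if $v>0$ then SNKP finds a perfect separator within $2\sqrt{\log n}/\rho$ iterations.
\end{theorem}
\begin{proof}
Put $p=e_i$ in Lemma \ref{est}, and use $\omega(e_i)=\log n$ and $\mu_k=\frac4{(k+1)(k+2)}$. The resulting bound is positive at $k=\lfloor2\sqrt{\log n}/\rho\rfloor$.
\end{proof}

\section{A Bessel Inequality for Copositive Matrices}\label{sec:bessel}

Let $H$ be symmetric with entries in $[-2,2]$, and write $Q_H(u):=u^\top Hu$. We call $H$ \emph{copositive} if $Q_H(u)\ge0$ for all $u\ge0$. For $\pi\in\Delta_n$ with positive entries, write $\|d\|_\pi^2:=\sum_id_i^2/\pi_i$.

To see what is needed, suppose first that $H$ is PSD and that $d_1,\dots,d_k$ are $H$-orthogonal, with $Q_H(d_j)>0$ and $\|d_j\|_\pi^2\le\eta$. Bessel's inequality in feature space gives $\sum_j(Hd_j)_i^2/Q_H(d_j)\le H_{ii}$, and Cauchy-Schwarz gives $Q_H(d_j)^2\le\eta\sum_i\pi_i(Hd_j)_i^2$. Together they imply $\sum_jQ_H(d_j)\le2\eta$, which saves a factor $k$ over bounding each term separately. We want the same saving from copositivity alone.

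Throughout this section, $u_1,\dots,u_{2k}\ge0$ are vectors and $\eta>0$ is a number such that, with $d_j:=u_{2j}-u_{2j-1}$,
\begin{equation}\label{obtuse}
u_t^\top Hu_{t'}\le0\ \ (t\ne t'),\qquad q_t:=Q_H(u_t)\ge0,\qquad \|d_j\|_\pi^2\le\eta\ \ (1\le j\le k).
\end{equation}
Put $s:=\sum_tu_t$ and $\Sigma:=\sum_tq_t$. It is immediate that
\begin{equation}\label{facts}
Q_H\Big(\sum_tc_tu_t\Big)\le\sum_tc_t^2q_t\ \ \mbox{for } c\ge0,\qquad \sum_jQ_H(d_j)\ge\Sigma,\qquad \sum_j|d_j|\le s .
\end{equation}
Split $d_j=d_j'+d_j''$, where $d_j''$ keeps the coordinates with $12|d_{j,i}|>s_i$ (the spikes) and $d_j'$ keeps the rest. Define
$$X:=\sum_jd_j^\top Hd_j' .$$
We build two random non-negative test vectors, without yet assuming copositivity. The first has a negative expected value of $Q_H$ when $X$ is small.

\begin{lemma}[Flipping the Spikes]\label{flip}
Let $\varepsilon_1,\dots,\varepsilon_k$ be independent uniform signs. Then $\xi:=s+\sum_j\varepsilon_j(d_j'-d_j'')$ is non-negative, and
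$$\E\,Q_H(\xi)\le4X-2\Sigma+96\eta .$$
\end{lemma}
\begin{proof}
Since $|d_j'-d_j''|=|d_j|$, the last part of (\ref{facts}) gives $\xi\ge0$. It also shows that each coordinate is a spike for at most $12$ values of $j$. By Cauchy-Schwarz,
$$\sum_jQ_H(d_j'')\le2\sum_j\|d_j''\|_1^2\le2\eta\sum_j\ \sum_{i:\,d''_{j,i}\ne0}\pi_i\le24\eta .$$
Writing $d_j'-d_j''=d_j-2d_j''$ and expanding gives
$$Q_H(d_j'-d_j'')=4d_j^\top Hd_j'-3Q_H(d_j)+4Q_H(d_j'').$$
Hence $\E\,Q_H(\xi)=Q_H(s)+\sum_jQ_H(d_j'-d_j'')\le\Sigma+4X-3\Sigma+96\eta$ by (\ref{facts}).
\end{proof}

The second test vector handles large $X$. We add independent noise to the coordinates of $s$, whose expected cost involves only the diagonal of $H$, and let the weights of the $u_t$ react to the noise. For each $i$ with $s_i>0$, put $\sigma_i:=12\sqrt{\eta\pi_i}$ and $r_i:=\min\{s_i,\sigma_i\}$, and independently draw
$$\nu_i:=\begin{cases}-r_i&\mbox{with probability }\sigma_i^2/(\sigma_i^2+r_i^2),\\ \sigma_i^2/r_i&\mbox{otherwise.}\end{cases}$$
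For $s_i=0$, put $\nu_i:=0$; such coordinates are omitted from sums and products over $i$ below. Let $h_{2j-1}:=12d_j'$ and $h_{2j}:=-12d_j'$. Define Riesz products $R_t$ and the test vector $\zeta$ by
$$R_t:=\prod_i\Big(1+\frac{h_{t,i}\,\nu_i}{\sigma_i^2}\Big),\qquad \zeta:=\nu+\sum_t(1+R_t)u_t,$$
and let
$$Y:=\sum_t(1+R_t)^2q_t+2\sum_t(1+R_t)\,u_t^\top H\nu .$$

\begin{lemma}[Reacting to Noise]\label{noise}
We always have $\zeta\ge0$ and $Q_H(\zeta)\le Y+Q_H(\nu)$. Moreover,
$$\E\,Y\le6\Sigma-24X,\qquad \E\,Q_H(\nu)\le288\eta,\qquad \E\,|Q_H(\nu)|\le720\eta .$$
\end{lemma}
\begin{proof}
By construction, $\E\nu_i=0$, $\E\nu_i^2=\sigma_i^2$, $\nu_i\ge-s_i$ and $|\nu_i|\le\sigma_i^2/r_i$. By (\ref{obtuse}) we have $\sum_ih_{t,i}^2/\sigma_i^2\le1$, so $|h_{t,i}|\le\sigma_i$. Also $|h_{t,i}|\le s_i$, because the spikes were removed. Hence $|h_{t,i}|\le r_i$, and every factor of $R_t$ lies in $[0,2]$. This gives $R_t\ge0$ and $\zeta\ge\nu+s\ge0$. The bound on $Q_H(\zeta)$ follows from (\ref{facts}) with $c_t=1+R_t$.

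By independence,
$$\E R_t=1,\qquad \E[R_t\nu]=h_t,\qquad \E R_t^2=\prod_i\big(1+h_{t,i}^2/\sigma_i^2\big)\le e .$$
Therefore $\E Y\le(3+e)\Sigma+2\sum_tu_t^\top Hh_t\le6\Sigma-24X$.

Finally, $\sum_i\sigma_i^2\le144\eta$, so the diagonal part of $Q_H(\nu)$ has expected absolute value at most $288\eta$. The off-diagonal part has mean zero and second moment $2\sum_{i\ne l}H_{il}^2\sigma_i^2\sigma_l^2\le8(144\eta)^2$. Since $288+144\sqrt8<720$, both remaining bounds follow.
\end{proof}

A copositive matrix must pass both tests, and $X$ cancels when we combine them.

\begin{theorem}\label{bessel}
If $H$ is copositive and (\ref{obtuse}) holds, then $\sum_{t=1}^{2k}Q_H(u_t)\le144\,\eta$.
\end{theorem}
\begin{proof}
By Lemmas \ref{flip} and \ref{noise},
$$0\le6\,\E\,Q_H(\xi)+\E\,Q_H(\zeta)\le(24X-12\Sigma+576\eta)+(6\Sigma-24X+288\eta)=864\eta-6\Sigma .$$
\end{proof}

\section{Totally Corrective Kernel Perceptron}\label{sec:tc}

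To apply Theorem \ref{bessel}, we need iterates that are pairwise obtuse, and that move slowly in one fixed norm $\|\cdot\|_\pi$. For the first property, we choose each new distribution so that \emph{all} earlier iterates, viewed as classifiers, have average margin at most a target $\tau$ on it. For the second, we replace the entropy by a quadratic below the running maximum of each coordinate. For $b>0$, define
$$\psi(x,b):=\begin{cases}x\log x&\mbox{if }x\ge b,\\[2pt] x\log b+\dfrac{x^2-b^2}{2b}&\mbox{if }0\le x\le b,\end{cases}$$
and for a positive vector $b$, let $D_b(z):=\sum_i\psi(z_i,b_i)$. The function $\psi(\cdot,b)$ is twice continuously differentiable, with second derivative $1/\max\{x,b\}$.

\begin{algorithm}[ht]
\caption{Totally Corrective Kernel Perceptron (TCKP$(\tau)$)}
\begin{algorithmic}
\STATE Set $z_0:=b_0:=\ones/n$
\FOR{$t=1,2,3,\dots$}
\STATE Compute $Gz_{t-1}$, and let $W_t:=\{z\in\Delta_n:\ z^\top Gz_{t'}\le\tau\mbox{ for all }0\le t'<t\}$
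\IF{$W_t$ is empty}
\STATE Halt and return a maximizer $\alpha$ of $m$ over $\mathrm{conv}\{z_0,\dots,z_{t-1}\}$
\ELSE
\STATE $z_t:=\arg\min_{z\in W_t}D_{b_{t-1}}(z)$, \quad $b_t:=\max\{b_{t-1},z_t\}$ entrywise
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each iteration uses one product and then solves explicit convex programs. On halting, the minimax theorem gives $m(\alpha)=\min_{z\in\Delta_n}\max_{t'<t}z^\top Gz_{t'}>\tau$. From now on, let
$$L:=1+2\log n .$$

\begin{lemma}[Total Movement]\label{move}
If TCKP has not halted after $T$ iterations, then $\pi:=b_T/\|b_T\|_1$ satisfies
$$\sum_{t=1}^T\|z_t-z_{t-1}\|_\pi^2\le L^2/4 .$$
Consequently, for $T=4k-1$, one can select $k$ disjoint pairs $(u_{2j-1},u_{2j})$ of consecutive iterates with $\|u_{2j}-u_{2j-1}\|_\pi^2\le\eta:=L^2/(4k)$.
\end{lemma}
\begin{proof}
The functions $D_{b_{t-1}}$ and $D_{b_t}$ have the same value and gradient at $z_t$. Indeed, in any coordinate where $b$ changes, both agree with $x\log x$ to first order at $z_{t,i}$. Hence $z_t$ also minimizes $D_{b_t}$ over $W_t$. This holds for $t=0$ too, with $W_0:=\Delta_n$.

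Since $z_t\in W_{t-1}$, we get $\nabla D_{b_{t-1}}(z_{t-1})^\top(z_t-z_{t-1})\ge0$. Between $z_{t-1}$ and $z_t$, the second derivative of $D_{b_{t-1}}$ in coordinate $i$ is at least $1/b_{T,i}$. Therefore
$$D_{b_t}(z_t)=D_{b_{t-1}}(z_t)\ge D_{b_{t-1}}(z_{t-1})+\half\sum_i\frac{(z_{t,i}-z_{t-1,i})^2}{b_{T,i}} .$$
We have $D_{b_0}(z_0)=-\log n$, and $z_T\le b_T\le\ones$ gives $D_{b_T}(z_T)\le\half(1-\|b_T\|_1)$. Summing over $t$,
$$\|b_T\|_1+\sum_{t=1}^T\sum_i\frac{(z_{t,i}-z_{t-1,i})^2}{b_{T,i}}\le L .$$
The product of the two terms on the left is then at most $L^2/4$, which is the first claim. For the second, fewer than $k$ of the $2k$ pairs $(z_0,z_1),(z_2,z_3),\dots,(z_{4k-2},z_{4k-1})$ can have squared distance above $\eta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{tckp}
If $\tau<v$, then TCKP$(\tau)$ returns $\alpha\in\Delta_n$ with $m(\alpha)>\tau$ after at most
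$$11\Big(\frac{L^2}{v-\tau}\Big)^{1/3}+3$$
products. In particular, if $v>0$ then TCKP$(0)$ finds a perfect separator with $O\big((\log n/\rho)^{2/3}\big)$ products, without knowing $\rho$.
\end{theorem}
\begin{proof}
Let $\delta:=v-\tau$ and $H:=G-vJ$. Then $H$ is copositive with entries in $[-2,2]$. Suppose that the algorithm has not halted after $4k-1$ iterations, and take $u_1,\dots,u_{2k}$, $\pi$ and $\eta$ from Lemma \ref{move}. By the definition of $W_t$ and the symmetry of $G$, we have $u_t^\top Hu_{t'}\le-\delta$ for all $t\ne t'$. So (\ref{obtuse}) holds, and Theorem \ref{bessel} gives
$$0\le Q_H(s)\le\Sigma-2k(2k-1)\delta\le\frac{36L^2}k-2k^2\delta .$$
Hence $k^3\le18L^2/\delta$. This fails for $k=\lfloor(18L^2/\delta)^{1/3}\rfloor+1$, and $4\cdot18^{1/3}<11$.
\end{proof}

\section{Primal-Dual Algorithms}\label{sec:pd}

Since $v$ is hard to compute, we would like the algorithm to produce a checkable witness when it fails to find a separator quickly. Call $p\in\Delta_n$ an $\epsilon$-certificate if $Q(p)\le\epsilon^2$. For Mercer kernels, this is the certificate of near-infeasibility of \citet{RP14}. In general it proves $v\le\epsilon^2$, so by Lemma \ref{hered} some subsample has a small margin. The full sample may still be separable, so the two outcomes below are not exclusive.

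Theorem \ref{snkp} gives a separator or an $\epsilon$-certificate within $2\sqrt{\log n}/\epsilon$ iterations. To reach the faster rate, we search among the test vectors of Sec.\,\ref{sec:bessel}.

\begin{theorem}\label{pd}
Let $\tau\in[-1,1]$, $\delta\in(0,2]$ and $k:=\lceil(42L^2/\delta)^{1/3}\rceil$. There is a randomized algorithm that uses at most $5k$ products in expectation, and returns one of the following:
\begin{enumerate}
\item a point $\alpha\in\Delta_n$ with $m(\alpha)>\tau$;
\item a point $p\in\Delta_n$ with $Q(p)\le\tau+\delta$.
\end{enumerate}
With $\tau=0$ and $\delta=\epsilon^2$, it finds a separator or an $\epsilon$-certificate with $O\big((\log n/\epsilon)^{2/3}\big)$ expected products.
\end{theorem}
\begin{proof}
If $\tau+\delta\ge1$, any $p$ will do. Otherwise $H:=G-(\tau+\delta)J$ has entries in $[-2,2]$, and any non-zero $w\ge0$ with $Q_H(w)\le0$ yields the second outcome, $p=w/\|w\|_1$.

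Run TCKP$(\tau)$ for $4k$ iterations, and return its output if it halts. If it does not, take $u_1,\dots,u_{2k}$, $\pi$ and $\eta$ from Lemma \ref{move} with $T=4k-1$. All the vectors $Hu_t$ are known, and $u_t^\top Hu_{t'}\le-\delta$ for $t\ne t'$. If $Q_H(s)\le0$ or some $q_t\le0$, we are done. Otherwise (\ref{obtuse}) holds, and
$$\Sigma>2k(2k-1)\delta\ge84L^2/k=336\eta .$$
Compute $X$, which needs no new product. There are two cases.

\textbf{(1) When $4X-2\Sigma+96\eta<0$.} Compute the $k$ products $Hd_j''$. Then $Q_H(\xi)$ is a known polynomial in the signs $\varepsilon_j$, with negative mean by Lemma \ref{flip}. Fix the signs one at a time, never increasing the conditional mean. This gives $\xi\ge0$ with $Q_H(\xi)<0$.

\textbf{(2) When $4X-2\Sigma+96\eta\ge0$.} Lemma \ref{noise} gives $\E Y\le576\eta-6\Sigma\le-1440\eta$. So $Y_-:=\max\{-Y,0\}$ has mean at least $1440\eta$. Now $Y$ is a known function of $\nu$, so without any products we can draw $\nu$ from its law reweighted by $Y_-/\E Y_-$. We then evaluate $Q_H(\zeta)$ with one product. If $Q_H(\zeta)\ge0$, then $Y_-\le|Q_H(\nu)|$ by Lemma \ref{noise}. Under the reweighted law, this event has probability
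$$\frac{\E\big[Y_-\,1\{Q_H(\zeta)\ge0\}\big]}{\E Y_-}\le\frac{\E|Q_H(\nu)|}{\E Y_-}\le\frac{720\eta}{1440\eta}=\frac12 .$$
Repeating until $Q_H(\zeta)<0$ takes at most $2\le k$ products in expectation.
\end{proof}

\paragraph{Remark.} The target can be removed by bisection. Maintain $\alpha$, $p$ and an interval $[\ell,\ell+3\delta']$, initially $[-1,1]$, with $m(\alpha)\ge\ell$ and $Q(p)\le\ell+3\delta'$. One call with target $\ell+\delta'$ and accuracy $\delta'$ shrinks the interval by a factor $2/3$, and the costs form a geometric series. So for \emph{every} symmetric $G$, we find a pair with
$$m(\alpha)\ \ge\ Q(p)-\delta\ \ge\ v-\delta$$
using $O((L^2/\delta)^{1/3})$ expected products. If only $m(\alpha)\ge v-\delta$ is wanted, the procedure can be made deterministic, since by Theorem \ref{tckp} a long run of TCKP already proves an upper bound on $v$.

\section{Lower Bounds}\label{sec:lower}

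We now show that the exponent $2/3$ cannot be improved. We also show that it requires both the symmetry of $G$ and a margin on every subsample. All three statements follow by reduction from the next result.

\begin{lemma}[{\citealp[Theorem 5.1]{KS26}}]\label{ks}
Let $r\in\{1,2\}$. For all large $T$, there are dimensions $N,N'$ polynomial in $T$ and a number $\gamma=\Theta(T^{-3/2}/\sqrt{\log T})$ with the following property. For every deterministic algorithm making $T$ queries $(p,w)\mapsto(M^\top p,Mw)$, there is $M\in\R^{N\times N'}$ with
$$\max_{\|w\|_r\le1}\|Mw\|_\infty\le1\qquad\mbox{and}\qquad\max_{\|w\|_r\le1}\min_i\,(Mw)_i\ge\gamma$$
on which the output $w$ of the algorithm fails to satisfy $Mw>0$.
\end{lemma}

\begin{theorem}\label{lower}
Let $\rho>0$ be small, and consider matrices $G$ with entries in $[-1,1]$. For some $n$ polynomial in $1/\rho$, a deterministic algorithm for (\ref{primal}) needs, in the worst case,
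\begin{enumerate}
\item $\tilde\Omega(\rho^{-2/3})$ products if $G$ is PSD and $v\ge\rho^2$;
\item $\tilde\Omega(\rho^{-4/3})$ products if $v\ge\rho^2$ but $G$ need not be symmetric;
\item $\tilde\Omega(\rho^{-4/3})$ products if $G$ is symmetric and we only assume $\max_{\alpha\in\Delta_n}m(\alpha)\ge\rho^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(1)} Take $r=2$ and $G=MM^\top$. Then $Q(p)=\|M^\top p\|_2^2\ge\gamma^2$ on the simplex. A product costs two queries, and one more query turns a solution $\alpha$ into $w=M^\top\alpha$ with $Mw>0$.

For the other parts, take $r=1$ and $B:=[M,\,-M]$. The entries of $B$ lie in $[-1,1]$, and $B\beta^*\ge\gamma\ones$ for some probability vector $\beta^*$. Any $\beta$ with $B\beta>0$ yields $w$ with $Mw>0$. In both constructions, a product costs one query, and we write $\alpha=(p,\beta)$ in blocks.

\textbf{(2)} Let $C:=B-\frac\gamma2J$ and
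$$G:=\frac12\begin{pmatrix}0&C\\-C^\top&0\end{pmatrix}+\frac\gamma8J ,$$
so that $Q=\gamma/8$ on the simplex. If $G\alpha>0$, then $C\beta>-\frac\gamma4\ones$ and $C^\top p<\frac\gamma4\ones$. Multiplying the second inequality by $\beta^*$ gives $\frac\gamma2\|p\|_1<\frac\gamma4$, so $\|\beta\|_1>\half$. Hence $B\beta=C\beta+\frac\gamma2\|\beta\|_1\ones>0$.

\textbf{(3)} Let $G:=\left(\begin{smallmatrix}0&B\\B^\top&J\end{smallmatrix}\right)$. Then $m((0,\beta^*))\ge\gamma$, and $G\alpha>0$ implies $B\beta>0$.

It remains to choose the largest $T$ with $\gamma\ge\rho$ in the first part, and with $\gamma\ge8\rho^2$ in the other two.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorems \ref{tckp} and \ref{lower} show that the deterministic product complexity of finding a separator is $\tilde\Theta(\rho^{-2/3})$, with or without Mercer's condition. The advantage over general matrix games comes from symmetry together with positivity on the simplex.

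Our bounds count products in exact arithmetic. SNKP does only $O(n)$ further work per iteration, but TCKP solves a convex program with a growing number of constraints, and Theorem \ref{pd} also samples from a reweighted distribution. We do not know whether the rate of TCKP can be reached with a short recurrence like that of SNKP.

Randomness enters only in the second case of Theorem \ref{pd}, where it finds a vector $\nu$ on which the off-diagonal part of $H$ averages out. An adversary who could foresee $\nu$ might spoil this. It is open whether certificates can be found deterministically with $\tilde O(\epsilon^{-2/3})$ products, and indefinite kernels may turn out to be harder than Mercer kernels for that task.

\appendix

\section{Proof of Lemma \ref{est}}

Let $a_j:=j+1$ and $A_j:=(j+1)(j+2)/2$, so that $A_{-1}=0$, $A_j=A_{j-1}+a_j$, $\theta_j=a_{j+1}/A_{j+1}$ and $\mu_j=2/A_j$. Put $S_j:=A_jp_j$ and $S_{-1}:=0$. With the convention $A_{-1}\alpha_{-1}=0$, the initialization and updates of SNKP read, for $j\ge0$,
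$$S_j=S_{j-1}+a_jz_j,\qquad A_j\alpha_j=A_{j-1}\alpha_{j-1}+\frac{a_j}{A_j}\big(S_{j-1}+a_jz_{j-1}\big).$$
For $j\ge-1$, the function $F_j(p):=A_j\,p^\top G\alpha_j+2\omega(p)$ is minimized over $\Delta_n$ at $z_j$. Let $\Psi_j:=F_j(z_j)$, so that $\Psi_{-1}=0$. We must show that $\Psi_k\ge A_kv_k$.

Strong convexity of $\omega$ gives $F_{j-1}(z_j)\ge\Psi_{j-1}+\|z_j-z_{j-1}\|_1^2$. Hence
$$\Psi_j-\Psi_{j-1}\ \ge\ \|z_j-z_{j-1}\|_1^2+\frac{a_j}{A_j}\,z_j^\top G\big(S_{j-1}+a_jz_{j-1}\big).$$
Because $G$ is symmetric, expanding $Q(S_j)$ and $Q(z_j-z_{j-1})$ gives the identity
$$2a_j\,z_j^\top G\big(S_{j-1}+a_jz_{j-1}\big)=Q(S_j)-Q(S_{j-1})+a_j^2Q(z_{j-1})-a_j^2Q(z_j-z_{j-1}).$$
Now $Q(z_j-z_{j-1})\le\|z_j-z_{j-1}\|_1^2$ and $a_j^2\le2A_j$, so the last term is absorbed by the gain from strong convexity. Summing over $j$,
$$\Psi_k\ \ge\ \sum_{j=0}^k\frac{Q(S_j)-Q(S_{j-1})+a_j^2Q(z_{j-1})}{2A_j} .$$
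Since $1/A_j$ decreases, each of $Q(S_0),\dots,Q(S_k)$ has a positive total coefficient in this sum. We may therefore substitute $Q(S_j)\ge A_j^2v_k$ and $Q(z_{j-1})\ge v_k$. Using $A_j^2-A_{j-1}^2+a_j^2=2a_jA_j$, we conclude that
$$\Psi_k\ \ge\ v_k\sum_{j=0}^k\frac{A_j^2-A_{j-1}^2+a_j^2}{2A_j}=v_k\sum_{j=0}^ka_j=A_kv_k .$$
\qed

\end{document}
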